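\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\def\Pr{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Relaxation of the Longest Queue in Two Closed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite-server node and $n$ identical exponential queues can be connected in parallel or in series so that the two closed networks have the same product-form distribution. We determine how long the maximum queue length takes to reach its stationary law. Every queue starts with the same fixed positive number of customers, and the infinite-server node starts at the matching equilibrium level, of order $n$. In parallel, the maximum relaxes abruptly at a time of order $\ln n$, with a Gaussian profile. In series, it relaxes gradually on the scale $\ln^3 n$, and the profile is given by the spacing between the two largest eigenvalues of the Gaussian orthogonal ensemble. This follows from a tail estimate for an infinite tandem with equal initial queues: at time $t$, and at levels of order $t^{1/3}$, the queue-length tail is asymptotic to the stationary geometric tail multiplied by the tail of that spacing.
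\end{abstract}

\keywords{Closed network, extreme values, transient analysis, tandem queues, random matrices}

\maketitle

\section{Introduction}

In a closed network a fixed population circulates among stations, as vehicles do among depots or monomers among the filaments of a cell. Often the most loaded station is the one that matters. For instance, the length of a molecular cable is that of its longest filament. With this application in mind, Jelenkovi\'c and Mom\v cilovi\'c~\cite{JM}, building on~\cite{JKMM}, studied the stationary maximum of $n$ single-server queues attached to an infinite-server hub. When the population is proportional to $n$, they showed that it agrees to first order with the maximum of $n$ independent geometric variables.

A stationary extreme-value law applies only after the system has had time to produce its extremes. The product form does not reveal this time, nor does it record how the stations are connected. The distribution studied in~\cite{JM} is also that of a network in which a customer visits all $n$ queues in turn before returning to the hub. We therefore ask: \emph{starting from equal queues, when does the longest queue acquire its stationary law, and does the answer depend on the routing?}

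We answer this for both networks when each queue starts with a fixed integer number $\rho\ge1$ of customers and the hub starts at the matching level, of order $n$. Near its stationary range, the maximum at time $t$ behaves like the maximum of $\gamma n$ stationary queues, where $\gamma\in[0,1]$ depends on $t$. In the parallel network, $\gamma$ rises from $0$ to $1$ as a normal distribution function, in a window of order $\sqrt{\ln n}$ around a time of order $\ln n$ (Theorem~\ref{thm:par}). In the series network it rises on the scale $\ln^3n$, and it equals a tail probability of $\chi_1-\chi_2$ (Theorem~\ref{thm:ser}). Here $\chi_1,\chi_2$ are the edge limits of the two largest eigenvalues of the Gaussian orthogonal ensemble (GOE). The main step is Theorem~\ref{thm:tail}: a queue in an infinite tandem with $\rho$ customers per queue at time $0$ satisfies
\[
\Pr[Q_0(t)\ge x]=\Big(\frac{\rho}{1+\rho}\Big)^{x}\Big(\Pr\Big[\chi_1-\chi_2>\frac{x}{\sigma t^{1/3}}\Big]+O(t^{-1/3})\Big)
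\]
uniformly in $0\le x\le c\sqrt t$, with an explicit constant $\sigma$.

Tandem queues are the gaps of the totally asymmetric simple exclusion process (TASEP), and equal queues correspond to its flat initial condition. The largest gap in the stationary TASEP was studied in~\cite{PM}. For the flat start, Sasamoto~\cite{Sas} and Borodin, Ferrari, Pr\"ahofer and Sasamoto~\cite{BFPS} derived determinantal formulas from the transition probabilities of Sch\"utz~\cite{Sch}. Other spacings were treated, in discrete time, in~\cite{BFP}, and general initial data in~\cite{MQR}. The limit theorems in these papers concern typical fluctuations, which for one particle are governed by $\chi_1$. Local equilibrium is known in strong forms for related last-passage models~\cite{CP,BBS}, but with additive errors. The maximum instead requires a small relative error for an event of probability $e^{-\Theta(t^{1/3})}$, and Theorem~\ref{thm:tail} shows that local equilibrium fails at exactly this level. Lower GOE eigenvalues are known to describe the auxiliary layers of a flat growth model~\cite{Fer}; here $\chi_2$ appears in the law of a single queue. The parallel network is close to the mean-field zero-range process. Its fluid limit was studied by Graham~\cite{Gra}, and its worst-case mixing time, of order $n$, by Merle and Salez~\cite{MS}. We do not know of earlier results on the relaxation of the maximum in either network.

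Section~\ref{sec:model} defines the two networks. Section~\ref{sec:prelim} collects results on the infinite tandem, and Section~\ref{sec:main} derives the three theorems. Section~\ref{sec:cr} discusses their scope. The technical proofs are in Section~\ref{sec:proofs}.

\section{Model \& Approach}\label{sec:model}

Fix an integer $\rho\ge1$ and a real $\lambda>0$, and set
\[
\theta:=\frac{\rho}{1+\rho},\qquad \sigma:=(2\rho\theta)^{1/3},\qquad \kappa:=\frac n\lambda,\qquad m:=\rho n+\lfloor\theta\kappa\rfloor .
\]
There are $m$ customers, $n$ single-server queues of unit rate, and an infinite-server hub. All service times are independent and exponential. Let $L_i(t)$ be the length of queue $i$, let $M(t)$ be the content of the hub, and put $L_\vee(t):=\max_iL_i(t)$.
\begin{itemize}
\item In the \emph{parallel} network, the hub sends customers to each queue at rate $M(t)/\kappa$, and every queue feeds the hub. This is the model of~\cite{JM}.
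\item In the \emph{series} network, the hub sends customers to queue $1$ at rate $M(t)/\kappa$, queue $i<n$ feeds queue $i+1$, and queue $n$ feeds the hub.
\end{itemize}
The service rate per customer at the hub is thus $\lambda$ in the first network and $\lambda/n$ in the second. The queues have the same stationary throughput in both, and the common stationary law is
\[
\pi(l)\propto\frac{\kappa^{-|l|}}{(m-|l|)!},\qquad |l|:=l_1+\dots+l_n\le m .
\]
This is the proportional regime of~\cite[Theorem~1]{JM}, whose parameter $\eta$ equals $1/\theta$. Both networks start from $L_1(0)=\dots=L_n(0)=\rho$.

Let $h_n:=\ln n/\ln(1/\theta)$. We say that a sequence of times $t=t_n$ has \emph{effective fraction} $\gamma\in[0,1]$ if
\begin{equation}\label{eq:frac}
\Pr[L_\vee(t)<x]-\exp(-\gamma n\theta^{x})\to0,\qquad n\to\infty,
\end{equation}
for every sequence of integers $x=h_n+O(1)$.

Up to a polylogarithmic time, we compare the parallel network with independent queues and the series network with an infinite tandem. This reduces~\eqref{eq:frac} to the tail of one queue. At the end of that period each network lies between two stationary ones, and monotonicity handles all later times.

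To fix the GOE normalization, let $x_1>\dots>x_N$ have density
\begin{equation}\label{eq:goe}
Z_N^{-1}\prod_ie^{-x_i^2/2}\prod_{i<j}(x_i-x_j).
\end{equation}
The variables $\sqrt2N^{1/6}(x_i-\sqrt{2N})$, $i=1,2$, converge jointly in law~\cite{RRV} to a pair $(\chi_1,\chi_2)$. Define
\[
\Psi(s):=\Pr[\chi_1-\chi_2>s],\qquad s\in[0,\infty].
\]

Below, $c,C$ are positive constants that depend only on $\rho$ and $\lambda$ and may change between occurrences. The abbreviation w.h.p.\ means with probability tending to $1$. A geometric variable with parameter $\alpha$ has tail $\alpha^x$, $x\ge0$, so parameter $\theta$ corresponds to mean $\rho$. We write $\|\cdot\|_1$ for the trace norm, $[w^x]$ for a Taylor coefficient at $0$, and $\Phi$ for the standard normal distribution function.

\section{Preliminary Results: Infinite Tandem}\label{sec:prelim}

Let $S_i$, $i\in\mathbb Z$, be independent unit-rate Poisson processes, called clocks. When $S_i$ rings, one customer, if present, moves from queue $i$ to queue $i+1$. All tandems use these clocks and have initial states independent of them. We write $Q$ for the tandem with $Q_i(0)=\rho$ for all $i$. Independent geometric queues with a common parameter $\alpha$ are stationary. In that case each departure process is Poisson with rate $\alpha$, and reversing time only reverses the direction of flow.

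Fix $t>0$. Iterating the reflection formula shows that, in a tandem $Z$, the number of departures from queue $i$ by time $t$ is
\begin{equation}\label{eq:var}
D_i=\min_{j\le i}\Big\{\sum_{l=j+1}^iZ_l(0)+G(j,i)\Big\},
\end{equation}
where
\[
G(j,i):=\min_{0=t_{j-1}\le t_j\le\dots\le t_i=t}\ \sum_{l=j}^i\big(S_l(t_l)-S_l(t_{l-1})\big).
\]
With $k=i-j+1$, the event $\{G(j,i)\ge N\}$ says that an $N\times k$ exponential last-passage time is at most $t$~\cite{GW}. That time has the law of the largest eigenvalue of a complex Wishart matrix~\cite{Joh}. By~\cite[Theorem~2]{LR}, for comparable $N,k$ and $\epsilon\le1$, it exceeds $(1+\epsilon)(\sqrt N+\sqrt k)^2$ with probability at most $Ce^{-ck\epsilon^{3/2}}$, and falls below $(1-\epsilon)(\sqrt N+\sqrt k)^2$ with probability at most $Ce^{-ck^2\epsilon^3}$. Hence, for $k/t$ in a fixed compact subset of $(0,1)$ and $0\le y\le t^{3/4}$,
\begin{equation}\label{eq:LR}
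\begin{aligned}
\Pr[G(j,i)\ge(\sqrt t-\sqrt k)^2+y]&\le Ce^{-cy^3/t},\\
\Pr[G(j,i)\le(\sqrt t-\sqrt k)^2-y]&\le Ce^{-cy^{3/2}/\sqrt t}.
\end{aligned}
\end{equation}

The first lemma is a version of the comparison with stationary systems used by Cator and Pimentel~\cite{CP}. Call $Z(0)$ \emph{$\varrho$-regular at $i$} if $|\sum_{l=j+1}^i(Z_l(0)-\varrho)|\le t^{3/4}$ whenever $i-t\le j\le i$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $t$ be large.
\begin{enumerate}
\item[(a)] Suppose $\varrho\in[\rho/2,2\rho]$ and $Z(0)$ is $\varrho$-regular at $i$. With probability at least $1-Ce^{-c\sqrt t}$, every minimizer in~\eqref{eq:var} satisfies $|i-j-t/(1+\varrho)^2|\le Ct^{7/8}$.
\item[(b)] Suppose $j$ is a minimizer for $D_i$ in $Z$, and $j'\ge j$ is a minimizer for $D'_{i-1}$ in another tandem $Z'$. Then $Z_i(t)\le Z'_i(t)$. This part holds for every $t$.
\item[(c)] Suppose the $Z_l(0)$ are independent, and each is either equal to $\rho$ or geometric with mean $\rho$. Let $Y^\pm$ be stationary tandems with means $\rho\pm t^{-1/9}$. Then, for every $i$,
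\[
\Pr[Y^-_i(t)\le Z_i(t)\le Y^+_i(t)]\ge1-Ce^{-c\sqrt t}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Short times]\label{lem:short}
For large integers $x$ and all $t\le x^{2.1}$,
\[
\Pr[Q_0(t)\ge x]\le\theta^xe^{-cx^{0.1}}.
\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:comp} and~\ref{lem:short}] See Section~\ref{sec:pp}.\end{proof}

Longer times require an exact formula. Let $q(w):=w^\rho(1-w)$ and $q_*:=q(\theta)$. Since $|q|\ge q_*$ on $|w|=\theta$, Rouch\'e's theorem shows that, for $|z|<q_*$, the equation $q(v)=z$ has exactly one root $V(z)$ with $|V(z)|>\theta$. This root is analytic in $z$, and $V(0)=1$. On $\Omega:=\{w:|w|<\theta,\ |q(w)|<q_*\}$ put $\psi:=V\circ q$, and define
\[
K(x,y):=[w^x]\,e^{t(w-\psi(w))}\psi(w)^y,\qquad x,y\in\mathbb Z.
\]
Note that $K(x,y)=0$ for $x<0$. For $\rho=1$ this is the one-point kernel of~\cite{BFPS}. Roots of equations such as $q(v)=q(w)$ enter the kernels of~\cite{BFP} in a similar way. The next formula gives the probability that we need as a single determinant, so no cancellation between terms has to be controlled.

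\begin{proposition}\label{pr:exact}
Let $0\le b<a$ be integers, and let $K_a:=(K(x,y))_{0\le x,y<a}$. In the tandem $Q$, we have $\det(I-K_a)=\Pr[D_0\ge a]>0$ and
\[
\Pr[D_0=b,\ Q_0(t)\ge a-b]=\det(I-K_a)\,\big[(I-K_a)^{-1}K(\cdot,a)\big](b).
\]
\end{proposition}

\begin{proof} See Section~\ref{sec:pp}.\end{proof}

For a kernel $H$ on $[0,\infty)^2$ and $s\ge0$, the corresponding expression is
\[
\cM_s(H):=\det(I-H)\Big(H(s,0)+\int_0^\infty H(s,u)\big[(I-H)^{-1}H(\cdot,0)\big](u)\,\dd u\Big).
\]
By the Schur complement formula, it is a Fredholm determinant on $\mathbb C\oplus L^2(0,\infty)$:
\begin{equation}\label{eq:border}
\cM_s(H)=-\det\big((0\oplus I)-H^\#\big),\qquad
H^\#:=\begin{pmatrix}H(s,0)&H(s,\cdot)\\H(\cdot,0)&H\end{pmatrix}.
\end{equation}
Let $B_\xi(u,v):=\Ai(\xi+u+v)$. This kernel defines a symmetric trace-class operator of norm less than $1$, and Ferrari and Spohn~\cite{FS} proved that
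\[
F_1(\xi):=\Pr[\chi_1\le\xi]=\det(I-B_\xi).
\]
The last result of this section extends their formula to two eigenvalues. For the unitary ensemble, the joint law of the two largest eigenvalues was computed in~\cite{WBF}.

\begin{proposition}\label{pr:goe}
For $\xi\in\mathbb R$ and $s>0$,
\[
\Pr[\chi_1-\xi\in\dd s,\ \chi_2\le\xi]=\tfrac12\cM_s(B_\xi)\,\dd s,
\qquad
\Psi(s)=\frac12\int_{\mathbb R}\cM_s(B_\xi)\,\dd\xi .
\]
The function $\Psi$ is continuous and strictly decreasing, from $\Psi(0)=1$ to $\Psi(\infty)=0$.
\end{proposition}

\begin{proof} See Section~\ref{sec:pp}.\end{proof}

\section{Main Results}\label{sec:main}

We first connect the two propositions. Let $\ell:=\sigma t^{1/3}$. For $\xi\in\mathbb R$, put
\[
a:=\lceil\theta t-\ell\xi/2\rceil,\qquad U:=1+\max\{-\xi,0\},\qquad \xi^+:=\max\{\xi,0\},
\]
and define
\[
\cK_\xi(u,v):=\ell\,\theta^{j-i}K(a-i,a-j),\qquad i=\lceil\ell u\rceil,\quad j=\lceil\ell v\rceil .
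\]

\begin{lemma}[Kernel estimate]\label{lem:kernel}
There is $c_0>0$ such that, for large $t$, all $\xi$ with $U\le c_0\sqrt\ell$, and all $s\in\ell^{-1}\mathbb N$,
\[
\|\cK_\xi^\#-B_\xi^\#\|_1\le C\ell^{-1}U^{7/2}e^{-\xi^+/4}.
\]
\end{lemma}

\begin{proof} See Section~\ref{sec:pk}.\end{proof}

\begin{theorem}[Infinite tandem]\label{thm:tail}
For each integer $\rho\ge1$ there are $c,C>0$ such that, for all $t\ge1$ and all integers $0\le x\le c\sqrt t$,
\[
\Big|\theta^{-x}\,\Pr[Q_0(t)\ge x]-\Psi\Big(\frac{x}{\sigma t^{1/3}}\Big)\Big|\le Ct^{-1/3}.
\]
\end{theorem}

\begin{proof}
We may assume that $t$ is large and $x\ge1$. Put $s=x/\ell$. On step functions, $\cK_\xi$ acts as a conjugate of $K$ whose rows $i>a$ vanish. Proposition~\ref{pr:exact} therefore gives
\[
\Pr[D_0=a-x,\ Q_0(t)\ge x]=\theta^x\ell^{-1}\cM_s(\cK_\xi),
\]
both sides being zero if $a<x$. Each integer $a$ corresponds to a $\xi$-interval of length $2/\ell$, so
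\begin{equation}\label{eq:int}
\theta^{-x}\Pr[Q_0(t)\ge x]=\frac12\int_{\mathbb R}\cM_s(\cK_\xi)\,\dd\xi .
\end{equation}

The usual continuity bound for Fredholm determinants grows as $\xi\to-\infty$, so we need a better one. If $S$ is a contraction, and $S-I$ and $X$ are trace class, then $|\det(S+X)|\le e^{\|X\|_1}$. In finite dimension this holds because the $j$th singular value of $S+X$ is at most $1$ plus that of $X$. The general case follows by compression to finite-dimensional subspaces.

Write $B=B_\xi$ and $\mathcal W:=\exp(-B-B^2/4)$. Since $0\le1-y\le e^{-y-y^2/4}$ on $[-1,1]$, the operator $\mathcal W^{-1}(I-B)$ is a contraction. Also $\|\mathcal W^{-1}\|\le4$. Factoring out $1\oplus\mathcal W$ gives, for any trace-class $X$,
\[
\big|\det\big((0\oplus(I-B))-X\big)\big|\le\exp\big(-\tr B-\tfrac14\tr B^2+4\|X\|_1\big).
\]
By the asymptotics of the Airy function, $\tr B=\frac12\int_\xi^\infty\Ai$ is bounded, and
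\[
\tr B^2=\int_0^\infty y\Ai(\xi+y)^2\,\dd y\ge cU^{3/2}-C .
\]
The border $B^\#-(0\oplus B)$ has trace norm at most $C\sqrt U$, uniformly in $s$. Thus, with $\mathcal E:=\cK_\xi^\#-B^\#$, there is $c_1>0$ such that
\begin{equation}\label{eq:detbound}
\big|\det\big((0\oplus I)-B^\#-z\mathcal E\big)\big|\le C\exp\big(-c_1U^{3/2}+4|z|\,\|\mathcal E\|_1\big),\qquad z\in\mathbb C.
\end{equation}
Cauchy's estimate on circles of radius $1/\|\mathcal E\|_1$ around the points of $[0,1]$, together with~\eqref{eq:border}, yields
\[
|\cM_s(\cK_\xi)-\cM_s(B_\xi)|\le C\|\mathcal E\|_1\exp\big(-c_1U^{3/2}+4\|\mathcal E\|_1\big).
\]
For $U\le c_0\sqrt\ell$, Lemma~\ref{lem:kernel} gives $\|\mathcal E\|_1\le Cc_0^2U^{3/2}$. After decreasing $c_0$, the last display is at most $C\ell^{-1}e^{-c|\xi|}$ for all $\xi\ge\xi_0:=1-c_0\sqrt\ell$. Its integral over this range is $O(1/\ell)$.

It remains to treat $\xi<\xi_0$. By~\eqref{eq:detbound} with $z=0$, the integral of $\cM_s(B_\xi)$ over this range is $O(1/\ell)$. In~\eqref{eq:int}, this range corresponds to $a\ge\theta t+c\sqrt t$. The events $\{D_0=a-x,\,Q_0(t)\ge x\}$ are disjoint, and each implies $\rho+D_{-1}\ge a$. Hence the range contributes at most
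\[
\theta^{-x}\,\Pr[\rho+D_{-1}\ge\theta t+c\sqrt t]\le C\theta^{-x}e^{-c_2\sqrt t}
\]
for some $c_2>0$. Here we used the term $k=\lfloor t/(1+\rho)^2\rfloor$ of~\eqref{eq:var}, for which $\rho k+(\sqrt t-\sqrt k)^2=\theta t+O(1)$, and the first bound in~\eqref{eq:LR}. This contribution is $O(1/\ell)$ if $x\ln(1/\theta)\le c_2\sqrt t/2$. Proposition~\ref{pr:goe} now gives the theorem.
\end{proof}

We return to the closed networks. Let $\nu_\alpha$ be the law under which the $n$ queues are geometric with parameter $\alpha$, the hub is Poisson with mean $\alpha\kappa$, and all are independent.

\begin{lemma}[Persistence]\label{lem:pers}
Let $\theta_\pm=\theta+o(1/\ln n)$. Suppose that the state of either network at time $T=T_n$ can be coupled with samples of $\nu_{\theta_-}$ and $\nu_{\theta_+}$ so that w.h.p.\ it lies between them coordinatewise. Then every sequence $t\ge T$ has effective fraction $1$.
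\end{lemma}

\begin{proof}
The law $\nu_\alpha$ is a mixture of the product forms over the population size, so it is invariant. The departure rate of each node is nondecreasing in its content, so the standard coupling preserves the coordinatewise order. Hence $\Pr[L_\vee(t)<x]$ lies, up to $o(1)$, between the two numbers $(1-\theta_\pm^x)^n$. Both equal $\exp(-n\theta^x)+o(1)$ when $x=h_n+O(1)$.
\end{proof}

\begin{theorem}[Series network]\label{thm:ser}
In the setting of Section~\ref{sec:model}, suppose that $t/h_n^3\to\tau\in[0,\infty]$ as $n\to\infty$. Then, in the series network, $t$ has effective fraction
\[
\gamma=\Psi\Big(\frac1{\sigma\tau^{1/3}}\Big).
\]
\end{theorem}

\begin{proof}
Let $T:=\ln^{10}n$, $R:=\lceil\ln^{11}n\rceil$ and $x=h_n+O(1)$. Let $Z$ be the tandem with $Z_i(0)=\rho$ for $i\ge1$, and with independent geometric $Z_i(0)$ of mean $\rho$ for $i\le0$. The input to its queue $1$ is Poisson with rate $\theta$. In the series network the hub changes at a bounded rate, so $\E|M(u)/\kappa-\theta|=O(T/n)$ for $u\le T$. The two inputs can therefore be coupled to agree on $[0,T]$ with probability $1-O(T^2/n)$. On this event $L_i=Z_i$ on $[0,T]$ for $1\le i\le n$. By passing to subsequences, we may treat the following ranges of $t$ separately.

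First let $t\ge T$. Apply Lemma~\ref{lem:comp}(c) at time $T$ to all $n$ queues. The parameters $\theta_\pm$ of $Y^\pm$ differ from $\theta$ by an amount of order $(\ln n)^{-10/9}$. Moreover, w.h.p.\ $M(T)=\theta\kappa+O(T)$ lies between independent Poisson variables with means $\theta_\pm\kappa$. Lemma~\ref{lem:pers} gives $\gamma=1$, as claimed.

Now let $t\le T$. The first $R$ queues are irrelevant, because w.h.p.\ their maximum is $O(\sqrt{\ln n})$. For $t\ge\sqrt{\ln n}$ this follows from Lemma~\ref{lem:comp}(c), and for smaller $t$ from $Z_i(t)\le\rho+S_{i-1}(t)$. For $i\ge R$, let $\hat Q_i$ be the length of queue $i$ at time $t$ when queues $i-R+1,\dots,i$ start with $\rho$ customers each and receive no outside input. Outside input can affect queue $i$ only if the $R-1$ preceding clocks ring in order before time $t$. This has probability at most $n^{-3}$, and otherwise $\hat Q_i=Z_i(t)=Q_i(t)$.

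If $t\le(\ln n)^{2.05}$, then $\tau=0$. Lemma~\ref{lem:short} and a union bound give $\Pr[L_\vee(t)\ge x]\to0$, as required.

Finally, let $(\ln n)^{2.05}\le t\le T$. Theorem~\ref{thm:tail} gives
\[
\sum_{i=R}^n\Pr[\hat Q_i\ge x]=\gamma n\theta^x+o(1).
\]
The failure probability in Lemma~\ref{lem:comp}(c) is now $O(n^{-3})$. Since the $Y_i^+(t)$ are independent with parameter $\theta+o(1)$,
\[
\Pr[\hat Q_i\ge x,\ \hat Q_j\ge x]\le n^{-2+o(1)}\qquad\text{uniformly in }i\ne j .
\]
The variable $\hat Q_i$ is independent of $\{\hat Q_j:|j-i|\ge R\}$. By the Chen--Stein bound~\cite[Theorem~1]{AGG}, the probability that all $\hat Q_i<x$ differs from $\exp(-\sum_i\Pr[\hat Q_i\ge x])$ by at most
\[
\sum_{|i-j|<R}\Pr[\hat Q_i\ge x]\,\Pr[\hat Q_j\ge x]+\sum_{0<|i-j|<R}\Pr[\hat Q_i\ge x,\ \hat Q_j\ge x]\le Rn^{-1+o(1)} .
\]
This proves~\eqref{eq:frac}.
\end{proof}

In the parallel network the hub does not stay at its initial level, since at first all servers are busy. The mean-field equations for the arrival rate $\beta(t)$ and the law $p_t$ of one queue are
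\begin{equation}\label{eq:mf}
\dot p_t(k)=J_{k-1}-J_k,\qquad \dot\beta=-\lambda\sum_{k\ge0}J_k,\qquad J_k:=\beta p_t(k)-p_t(k+1),
\end{equation}
for $k\ge0$, with $J_{-1}=0$, $p_0=\delta_\rho$ and $\beta(0)=\theta$.

\begin{lemma}[Hub]\label{lem:hub}
The solution of~\eqref{eq:mf} satisfies $0<\beta\le1$ and $|\beta(t)-\theta|\le Ce^{-ct}$. In the parallel network, w.h.p.,
\[
\sup_{u\le\ln^2n}|M(u)/\kappa-\beta(u)|\le n^{-1/6}.
\]
\end{lemma}

\begin{proof} See Section~\ref{sec:ph}.\end{proof}

\begin{theorem}[Parallel network]\label{thm:par}
In the setting of Section~\ref{sec:model}, suppose that
\[
\frac{t-(1+\rho)h_n}{(1+\rho)\sqrt{(1+2\rho)h_n}}\to z\in[-\infty,\infty]
\]
as $n\to\infty$. Then, in the parallel network, $t$ has effective fraction $\gamma=\Phi(z)$.
\end{theorem}

\begin{proof}
Let $T:=\ln^2n$, $\delta:=n^{-1/6}$ and $x=h_n+O(1)$. Generate arrivals by thinning common Poisson processes. By Lemma~\ref{lem:hub}, w.h.p.\ $X_i^-\le L_i\le X_i^+$ on $[0,T]$ for all $i$. Here, for each sign, the $X^\pm_i$ are independent queues started from $\rho$, with arrival rate $\beta^\pm:=\beta\pm\delta$.

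For $t\le T$ it suffices to show that $\theta^{-x}\Pr[X_1^\pm(t)\ge x]\to\Phi(z)$. Let $W(r)$ be the number of arrivals minus the number of service rings in $(t-r,t]$, and let $\tau_x$ be the first time that $W$ hits $x$. Then
\[
X_1^\pm(t)=\max\Big\{\rho+W(t),\ \sup_{r\le t}W(r)\Big\}.
\]
So $\{X_1^\pm(t)\ge x\}$ contains $\{\tau_x\le t\}$, and the difference is contained in $\{x-\rho\le W(t)<x\}$. Define $\hat\Pr$ by the martingale density $\theta^{-W(r)}e^{-A(r)}$, where
\[
A(r):=\frac1\rho\int_{t-r}^t(\beta^\pm(u)-\theta)\,\dd u,\qquad |A(r)|\le Ce^{-c(t-r)}+o(1).
\]
Optional stopping gives
\begin{equation}\label{eq:tilt}
\theta^{-x}\Pr[\tau_x\le t]=\hat\E\big[e^{A(\tau_x)};\,\tau_x\le t\big].
\end{equation}
Under $\hat\Pr$, the walk $W$ jumps up at rate $\beta^\pm/\theta$ and down at rate $\theta$. It differs by a tight number of jumps from a walk with rates $1$ and $\theta$. The hitting time of $x+O(1)$ by the latter walk is asymptotically normal, with mean $(1+\rho)x$ and variance $(1+\rho)^2(1+2\rho)x$. Hence $\hat\Pr[\tau_x\le t]$ and $\hat\Pr[\tau_x\le t-x^{1/4}]$ both tend to $\Phi(z)$, and so does~\eqref{eq:tilt}. Finally,
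\[
\theta^{-x}\Pr[x-\rho\le W(t)<x]\le C\,\hat\Pr[x-\rho\le W(t)<x]\to0 .
\]

For $t\ge T$ we use Lemma~\ref{lem:pers}. The walks $W$ have negative drift under $\Pr$. Thus, outside an event of probability $Cne^{-cT}$, each $X_i^\pm(T)$ is the supremum of its walk over $r\le T/2$. On $[T/2,T]$ the arrival rates lie between $\theta_\pm:=\theta\pm2\delta$. The all-time supremum of a walk with rates $\theta_\pm$ and $1$ is geometric with parameter $\theta_\pm$, and it is attained before $T/2$ except with probability $Ce^{-cT}$. This gives the required bounds for the queues. The bounds for the hub hold because w.h.p.\ $|M(T)/\kappa-\theta|\le3\delta/2$.
\end{proof}

\begin{remark}\label{rem:tv}
Taking $t_n$ very large shows that the stationary maximum satisfies~\eqref{eq:frac} with $\gamma=1$. Let $d_n(t)$ be the total variation distance between its law and that of $L_\vee(t)$. As the variables are integer valued, $d_n(t)\to0$ if $\gamma=1$, and $d_n(t)\to1$ if $\gamma=0$. If $0<\gamma<1$, then $d_n(t)$ stays away from $0$ and $1$. Thus the parallel maximum has a cutoff at time $(1+\rho)h_n$. The series maximum has none: $d_n(t)\to0$ if and only if $t/\ln^3n\to\infty$, and $d_n(t)\to1$ if and only if $t/\ln^3n\to0$.
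\end{remark}

\section{Concluding Remarks}\label{sec:cr}

Theorems~\ref{thm:ser} and~\ref{thm:par} have a common reading. A queue of length $x\approx h_n$ is present with its stationary probability, multiplied by the probability that a random build-up time has elapsed. In the parallel network this time is the passage time of a random walk, and it concentrates around $(1+\rho)x$. In the series network it is distributed asymptotically as $x^3/(\sigma^3(\chi_1-\chi_2)^3)$, which does not concentrate. Informally, a long queue in a tandem must collect its customers from its neighbours, and by time $t$ the flow has displaced only about $t^{1/3}$ of them.

Our results concern the law of the maximum on the unit scale. They do not locate the time at which the cruder relation $L_\vee(t)\sim h_n$ first holds in the series network. They also use equal initial queues, which is why $\rho$ is an integer. Other initial states, and the regime of~\cite[Theorem~2]{JM} in which all queues are long, are not treated. Finally, we identified the GOE spacing by matching two formulas. A probabilistic explanation might extend Theorem~\ref{thm:tail} beyond exponential service.

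\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Results}\label{sec:pp}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
(a) Put $k=i-j+1$ and fix a small $\epsilon=\epsilon(\rho)>0$. By~\eqref{eq:LR} with $y=t^{3/4}$ and a union bound, with the stated probability the expression in~\eqref{eq:var} equals
\[
\varrho k+(\sqrt t-\sqrt k)^2+O(t^{3/4})=\frac{\varrho t}{1+\varrho}+(1+\varrho)\Big(\sqrt k-\frac{\sqrt t}{1+\varrho}\Big)^2+O(t^{3/4})
\]
for all $\epsilon t\le k\le(1-\epsilon)t$. The two terms in~\eqref{eq:var} are nonnegative. The first is nondecreasing in $k$ and the second is nonincreasing. So their sum is at least $(1-\sqrt\epsilon)^2t-o(t)$ for smaller $k$, and at least $\varrho(1-\epsilon)t-o(t)$ for larger $k$. Both bounds exceed $\varrho t/(1+\varrho)+ct$, and (a) follows.

(b) Take optimal sequences $(t_l)$ for $G(j,i)$ and $(t'_l)$ for $G(j',i-1)$. Extend the second by $t'_l=0$ for $l<j'$ and $t'_i=t$. Their termwise maximum is admissible for $G(j,i-1)$, and their termwise minimum is admissible for $G(j',i)$. This exchange preserves the total cost. Hence
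\[
Z_i(t)\le G(j,i-1)-G(j,i)\le G(j',i-1)-G(j',i)\le Z_i'(t),
\]
where the outer inequalities use~\eqref{eq:var} and $Z_i(t)=Z_i(0)+D_{i-1}-D_i$.

(c) By Bernstein's inequality, the three initial states are regular at $i$ and $i-1$, with their respective means, except with probability $Ce^{-c\sqrt t}$. By (a), the minimizers of $Y^-$, $Z$ and $Y^+$ then appear in this order, at distances of order $t^{8/9}\gg t^{7/8}$. Apply (b) twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $Y$ be stationary with mean $\rho$, and put $w:=\lceil x^{1.9}\rceil$. Call a state \emph{even} if every block of at most $3w$ consecutive queues in $[-x^3,x^3]$ has a content that differs from $\rho$ times its length by less than $x/2$. By Bernstein's inequality, a stationary state is even except with probability $e^{-cx^{0.1}}$.

We first show that $Y_0(t)\ge Q_0(t)$ with polynomially small conditional probability at worst. Except with probability $e^{-x^3}$, we have $G(-x^3,-1)=0$. Condition on such clocks. Let $j$ be the largest minimizer for $D_0$ in $Q$. In $Y$, the quantity $D_{-1}$ has a minimizer $j'\ge-x^3$. Put $\Delta(k):=\sum_{l=k+1}^0(Y_l(0)-\rho)$. This is a centered random walk of finite variance, independent of the clocks. Therefore, with probability at least $cx^{-3/2}$,
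\[
\Delta(k)\ge\Delta(j)\qquad\text{for all }-x^3\le k\le j .
\]
On this event $Y_0(t)\ge Q_0(t)$. If $j'\ge j$, this is Lemma~\ref{lem:comp}(b). If $j'<j$, then~\eqref{eq:var} gives $Y_0(t)\ge Q_0(t)+\Delta(j')-\Delta(j)$. Consequently,
\begin{equation}\label{eq:short}
cx^{-3/2}\big(\Pr[Q_0(t)\ge x]-e^{-x^3}\big)\le\theta^x\,\Pr[Y(0)\text{ is even}\mid Y_0(t)\ge x].
\end{equation}

Let $Y'$ be the tandem started from $Y(0)$ with $x$ extra customers at queue $0$. By time reversal and memorylessness, the conditional probability in~\eqref{eq:short} equals $\Pr[Y'(t)\text{ is even}]$. The difference $Y'(t)-Y(t)$ is nonnegative, has total mass $x$, and is supported on $i\ge0$. Its mass beyond queue $i\ge0$ is $D_i'-D_i$. By~\eqref{eq:var}, this mass is $0$ if $D_i$ has a minimizer $j\ge0$, and it is $x$ if $D_i'$ has a minimizer $j<0$.

If $t\le w/2$, then $G(0,w)=0$ except with probability $e^{-cw}$, and then the extra mass lies in $[0,w]$. If $w/2<t\le x^{2.1}$, then $x\ll t^{3/4}$ and $t^{7/8}\ll w$. Apply Lemma~\ref{lem:comp}(a) to $Y$ and $Y'$ at $i=\lfloor t/(1+\rho)^2\rfloor\pm w$. The extra mass lies between these two queues except with probability $Ce^{-c\sqrt t}$. In either case, once the extra mass lies in such a block, $Y(t)$ and $Y'(t)$ cannot both be even. Hence $\Pr[Y'(t)\text{ is even}]\le Ce^{-cx^{0.1}}$, and~\eqref{eq:short} gives the lemma.
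\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:exact}]
Let $k_r:=\rho r+D_{-r}$ for $r\ge0$, so that $k_{r+1}-k_r=Q_{-r}(t)$. We need the probability of $\{k_0=b,\,k_1\ge a\}$. Choose $N$ with $\rho(N-1)\ge a$. The variables $\min\{k_r,a\}$ do not change if $k_{N-1}$ is allowed to jump freely, and then $(k_r+r)_{0\le r<N}$ is a TASEP with $N$ particles. In these coordinates, Sch\"utz's formula~\cite{Sch}, \cite[Lemma~3.1]{BFPS} states that, for $j_0\le\dots\le j_{N-1}$,
\[
\Pr[k_r=j_r\text{ for all }r<N]=\det\Big[\oint_{|w|=2}\frac{g_{r'}(w)}{w^{j_r+1}(1-w)^{r}}\,\frac{\dd w}{2\pi\ii}\Big]_{0\le r,r'<N},
\]
where $g_{r'}(w):=e^{t(w-1)}q(w)^{r'}$.

Sum successively over $j_r\in[a,j_{r+1}]$ for $r=1,\dots,N-1$, with $j_N=\infty$, using
\[
\sum_{j=a}^{j_{r+1}}w^{-j-1}=\frac{w^{-j_{r+1}-1}-w^{-a}}{1-w}.
\]
The first term reproduces row $r+1$, or vanishes if $r=N-1$, so it can be dropped. Row $r$ becomes $(\Lambda_rg_{r'})_{r'}$, where
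\[
\Lambda_rg:=-\oint_{|w|=2}\frac{g(w)}{w^a(1-w)^{r+1}}\,\frac{\dd w}{2\pi\ii}.
\]
The same summation started at $r=0$ gives $\det[\Lambda_rg_{r'}]=\Pr[D_0\ge a]>0$. The probability that we need is this determinant with $\Lambda_0$ replaced by the functional $[w^b]$.

For entire $g$, let $\Pi g$ be its Taylor polynomial at $0$ of degree less than $a$. For $g$ analytic near $1$, let $\mathcal Jg$ be the vector of the first $N$ coefficients of $w^{-a}g(w)$ in powers of $1-w$. Expanding the contour shows that $\Lambda_r\Pi g=0$, while the integrand of $\Lambda_r(g-\Pi g)$ has a pole only at $1$. Hence $\Lambda:=(\Lambda_r)_{r<N}$ equals $\mathcal J(I-\Pi)$.

On $\mathcal V:=\operatorname{span}\{g_0,\dots,g_{N-1}\}$, the matrix of $\mathcal J$ is unitriangular. Put $\mathcal I:=(\mathcal J|_{\mathcal V})^{-1}\mathcal J$, so that $\mathcal Ig$ is the element of $\mathcal V$ that equals $g+O((1-w)^N)$. Near $1$ we have $V(q(w))=w$. Therefore $\mathcal I(w^y)=e^{t(w-1)}P_y(q(w))$, where $P_y$ is the Taylor polynomial of $e^{-t(V(z)-1)}V(z)^y$ of degree less than $N$. Near $0$ this gives
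\[
\mathcal I(w^y)=e^{t(w-\psi(w))}\psi(w)^y+O(w^{\rho N}),
\]
so $[w^x]\mathcal I(w^y)=K(x,y)$ for $x<a$. It follows that
\[
\det[\Lambda_rg_{r'}]=\det(I-\mathcal I\Pi)|_{\mathcal V}=\det(I-\Pi\mathcal I)|_{\deg<a}=\det(I-K_a).
\]
By Cramer's rule, replacing $\Lambda_0$ by $[w^b]$ multiplies the determinant by $[w^b]g$, where $g\in\mathcal V$ solves $\Lambda g=(1,0,\dots,0)=\mathcal J(w^a)$. This equation reads $g=\mathcal I(\Pi g+w^a)$. Thus the first $a$ coefficients of $g$ form the vector $(I-K_a)^{-1}K(\cdot,a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:goe}]
We derive an integral equation at finite $N$. The argument uses the classical relation, through differentiation, between the skew form of the GOE and the Hermite kernel; see~\cite{TW}. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal Hermite functions, and let $\mathcal H_k$ be the span of the first $k$ of them. Take $N$ odd, and let $P$ be the orthogonal projection onto $\mathcal H_{N-1}$. Let $F^{(N)}$ be the distribution function of $x_1$.

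Fix $y$. Define $f(x)$, for every real $x$, as the integral of the expression~\eqref{eq:goe} with $x_1=x$ over $y>x_2>\dots>x_N$. Then $f\in\mathcal H_N$, and
\[
f(x)\,\dd x=\Pr[x_1\in\dd x,\ x_2\le y]\qquad\text{for }x>y .
\]
For $x<y$, the $N$ possible ranks of $x$ contribute with alternating signs. Since $N$ is odd, $\int_{-\infty}^yf=F^{(N)}(y)$.

Consider the skew form
\[
\langle g,h\rangle:=\int_{-\infty}^y\int_{-\infty}^y\sgn(x-x')g(x)h(x')\,\dd x'\dd x
\]
and the matrix $\mathcal A:=(\langle\varphi_j,\varphi_k\rangle)_{0\le j,k<N}$. The expression~\eqref{eq:goe} is a multiple of $\det[\varphi_k(x_j)]$. Expand it in the entries containing $x_1$, and integrate each minor by de Bruijn's formula~\cite{dB}. The coefficient of $\varphi_k$ in $f$ is then proportional to $(-1)^k$ times the Pfaffian of $\mathcal A$ with row and column $k$ deleted. A skew matrix of odd order annihilates this vector. Hence $\langle f,g\rangle=0$ for all $g\in\mathcal H_N$. Taking $g=h'$ with $h\in\mathcal H_{N-1}$, we obtain
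\[
\int_{-\infty}^yf(x)\big(2h(x)-h(y)\big)\dd x=0,\qquad\text{that is,}\qquad P(1_{\le y}f)=\tfrac12F^{(N)}(y)P(\cdot,y).
\]
Comparing leading coefficients gives $f-Pf=c_NF^{(N-1)}(y)\varphi_{N-1}$, where $c_N$ does not depend on $y$. Letting $y\to\infty$ shows that $c_N=1/\int\varphi_{N-1}$. Altogether,
\begin{equation}\label{eq:finiteN}
f-P(1_{>y}f)=F^{(N-1)}(y)\frac{\varphi_{N-1}}{\int\varphi_{N-1}}+\tfrac12F^{(N)}(y)P(\cdot,y).
\end{equation}

Now put $y=\sqrt{2N}+\xi/(\sqrt2N^{1/6})$ and $x=y+u/(\sqrt2N^{1/6})$ with $u>0$. Multiply $f$, $\varphi_{N-1}$ and the kernel of $P$ by the Jacobian $\dd x/\dd u$. We use the Plancherel--Rotach asymptotics, with their uniform exponential bounds, and $\int\varphi_{N-1}\sim2^{3/4}N^{-1/4}$; see~\cite[Chapter~3]{AGZ}. Write $A:=\Ai(\xi+\cdot)$. These asymptotics give $P\to B_\xi^2$ in Hilbert--Schmidt norm, and
\[
P(\cdot,y)\to B_\xi A,\qquad \frac{\varphi_{N-1}}{\int\varphi_{N-1}}\to\tfrac12A\qquad\text{in }L^2(0,\infty).
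\]
Since $\|B_\xi\|<1$, equation~\eqref{eq:finiteN} shows that the rescaled $f$ converges in $L^2$ to
\[
\tfrac12F_1(\xi)(I-B_\xi^2)^{-1}(I+B_\xi)A=\tfrac12F_1(\xi)(I-B_\xi)^{-1}A .
\]
The value of this function at $s$ is $\frac12\cM_s(B_\xi)$. By weak convergence, the first assertion holds whenever $\xi$ is not an atom of $\chi_2$.

Use a countable dense set of such $\xi$, and then right continuity. For almost every $v$ and all $\xi<v$, we get
\[
F_1'(v)\,\Pr[\chi_2\le\xi\mid\chi_1=v]=\tfrac12\cM_{v-\xi}(B_\xi).
\]
This gives the first assertion for every $\xi$. The right side is real analytic in $\xi$. As $\xi\uparrow v$, it tends to $\frac12\cM_0(B_v)=F_1'(v)$; the equality follows by differentiating the determinant of the kernel $\Ai(u+u')$ on $(v/2,\infty)$ with respect to the endpoint. So the conditional distribution function is continuous and increases strictly from $0$ to $1$ on $(-\infty,v]$. Setting $\xi=v-s$ and integrating over $v$ gives the remaining assertions.
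\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:pk}

\begin{proof}
By Cauchy's formula,
\begin{equation}\label{eq:contour}
\cK_\xi(u,v)=\ell\oint e^{t(w-\psi)}\Big(\frac\psi w\Big)^a\Big(\frac w\theta\Big)^{\lceil\ell u\rceil}\Big(\frac\theta\psi\Big)^{\lceil\ell v\rceil}\frac{\dd w}{2\pi\ii w}.
\end{equation}
On any contour with $|w|<\theta<|\psi|$, this expresses $\cK^\#_\xi$ as an integral of rank-one operators. Put $g(w):=w-\psi+\theta\ln(\psi/w)$. Its real part is single valued, and the first two factors in~\eqref{eq:contour} equal $e^{tg}(\psi/w)^{a-\theta t}$.

\emph{Local expansion.} Write $w=\theta e^{-\omega}$. Then
\[
\ln\frac{q(w)}{q_*}=-\frac{\rho(1+\rho)}2\Big(\omega^2-\frac{1+2\rho}3\omega^3+O(\omega^4)\Big).
\]
Near this nondegenerate critical point, the second root $\theta e^{\omega^*}$ of $q(v)=q(w)$ is analytic in $\omega$. For $w\in\Omega$ near $\theta$ we have $|\arg\omega|\le\pi/4+o(1)$. This root then has modulus greater than $\theta$, and so equals $\psi(w)$. Thus $\psi$ extends to a disc $|\omega|\le\epsilon_0$, where
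\begin{equation}\label{eq:local}
\omega^*=\omega-\frac{1+2\rho}3\omega^2+O(\omega^3),\qquad
g=\theta\big(e^{-\omega}-e^{\omega^*}+\omega+\omega^*\big)=\frac{\sigma^3}3\omega^3+O(\omega^4).
\end{equation}

\emph{The contour.} On the curve $|q(w)|=q_*$, with $r=|w|$,
\[
\re w-\theta\ln|w|=\tfrac12\big(1+r^2-q_*^2r^{-2\rho}\big)-\theta\ln r .
\]
The derivative of the right side is $(\theta/r)\big[\theta(r/\theta)^2+(1-\theta)(\theta/r)^{2\rho}-1\big]$. Since $\theta=\rho(1-\theta)$, it is positive for $r\ne\theta$, by the inequality of arithmetic and geometric means. Let $w\in\Omega$ approach $w_0\in\partial\Omega\setminus\{\theta\}$. Every limit point $v$ of $\psi(w)$ lies on the same curve and has $|v|\ge\theta>|w_0|$. Hence $\limsup\re g(w)<0$.

The function $|q|$ increases along rays in $|w|<\theta$, so $\{w\in\Omega:|q(w)|=(1-\epsilon_1)q_*\}$ is a simple loop around $0$. Fix $\epsilon_0$ small, and then $\epsilon_1$ much smaller. Outside the disc $|\omega|<\epsilon_0$ we then have $\re g\le-c$ on the loop. The loop meets the boundary of the disc at two points, both with $\pi/5<|\arg\omega|<\pi/3$.

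Let $\zeta:=\ell\omega$. Let $\Gamma$ be the upward contour formed by the segment between the points $U^{-1}\pm2\ii\sqrt U$ and the two rays that leave these points in the directions $e^{\pm\ii\pi/4}$. Inside the disc, replace the loop by $\{\zeta\in\Gamma:|\zeta|\le\epsilon_0\ell\}$. Join the pieces by arcs of $|\omega|=\epsilon_0$ with $\pi/5\le|\arg\omega|\le\pi/3$.

On these arcs and on the outer part of the loop, $\re g\le-c$, $|w/\theta|\le1-c$ and $|\theta/\psi|\le1-c$. They contribute at most
\[
C\ell\exp(-ct+C\ell U-c\ell\xi^+)\le C\ell^{-1}e^{-\xi^+}
\]
to the trace norm.

\emph{The main part.} We compare the rest of~\eqref{eq:contour} with
\[
B_\xi(u,v)=\int_\Gamma e^{\zeta^3/3-\xi\zeta}e^{-\zeta u}e^{-\zeta v}\frac{\dd\zeta}{2\pi\ii}.
\]
Write $\zeta=\zeta_1+\ii\zeta_2$, so that $\re(\zeta^3/3-\xi\zeta)=\zeta_1(\zeta_1^2/3-\zeta_2^2-\xi)$. On the segment, $\zeta_1=1/U$ and $|\zeta|^2\le5U$. On the rays, $\zeta_2^2\ge\max\{\zeta_1^2,4U\}$. In both cases,
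\[
\re(\zeta^3/3-\xi\zeta)\le C-\zeta_1\big(|\zeta|^2/5+\xi^+\big).
\]
In particular, the part $|\zeta|>\epsilon_0\ell$ contributes at most $C\ell^{-1}e^{-\xi^+}$ to $\|B_\xi^\#\|_1$.

Take $c_0^2\le\epsilon_0$. Then $|\zeta|^2/\ell\le10\epsilon_0\zeta_1$ on the remaining part of $\Gamma$. By~\eqref{eq:local}, the first two factors in~\eqref{eq:contour} equal $\exp(\zeta^3/3-\xi\zeta+\Delta)$, where
\[
|\Delta|\le C\ell^{-1}\big(|\zeta|^4+|\xi||\zeta|^2+|\zeta|\big)\le C\epsilon_0\big(1+\zeta_1|\zeta|^2+\zeta_1\xi^+\big).
\]
The constants in this display do not depend on $\epsilon_0$. Recall that $\zeta_1\ge1/U$, and that $U=1$ when $\xi\ge0$. For small $\epsilon_0$ we conclude that
\[
\big|e^{\zeta^3/3-\xi\zeta}\big|e^{|\Delta|}\le Ce^{-|\zeta|^2/(10U)-\xi^+/2}.
\]

The rank-one operator in $B_\xi^\#$ is formed from the vectors $(e^{-\zeta s},e^{-\zeta u})$ and $(1,e^{-\zeta v})$ in $\mathbb C\oplus L^2$. In $\cK_\xi^\#$ they are replaced by $(e^{-\zeta s},e^{-\omega\lceil\ell u\rceil})$ and $(1,e^{-\omega^*\lceil\ell v\rceil})$. We have $|\ell\omega^*-\zeta|\le C|\zeta|^2/\ell\le\zeta_1/2$. So all four vectors have norm at most $C\sqrt U$, and corresponding vectors differ by at most $C\sqrt U(|\zeta|+U|\zeta|^2)/\ell$. The main parts therefore differ in trace norm by at most
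\[
\frac{CU}{\ell}\int_\Gamma\big(|\zeta|^4+(U+|\xi|)|\zeta|^2+|\zeta|\big)e^{-|\zeta|^2/(10U)-\xi^+/2}\,|\dd\zeta|\le\frac{CU^{7/2}}{\ell}e^{-\xi^+/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hub}}\label{sec:ph}

\begin{proof}
System~\eqref{eq:mf} is locally Lipschitz on summable sequences. While $\beta>0$, $p_t$ is the law of a queue $X(t)$ with arrival rate $\beta$, and $\dot\beta=\lambda(\Pr[X(t)>0]-\beta)$. Hence $0<\beta\le1$ for all time, and
\begin{equation}\label{eq:mass}
\beta(t)=\theta+\lambda(\rho-\E X(t)).
\end{equation}
In particular, $\E X(t)$ is bounded.

As in~\cite{Gra}, we use entropy to control the limit points. The function
\[
H:=\sum_kp_t(k)\ln p_t(k)+\lambda^{-1}(\beta\ln\beta-\beta)
\]
is bounded, because the mean is bounded. For $t>0$,
\[
\dot H=-\sum_kJ_k\ln\frac{\beta p_t(k)}{p_t(k+1)}\le-\sum_kJ_k^2 .
\]
Termwise differentiation is justified because, locally uniformly in $t>0$, $p_t(k)$ decays faster than any exponential and $|\ln p_t(k)|=O(k\ln k)$. Each $J_k$ is thus square integrable and Lipschitz in $t$, so it tends to $0$. Any limit point of $(\beta(t),p_t)$ is therefore a number $\beta_*<1$ together with the geometric law of that parameter. By Fatou's lemma and~\eqref{eq:mass},
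\[
\beta_*\le\theta+\lambda\Big(\rho-\frac{\beta_*}{1-\beta_*}\Big).
\]
Hence $\limsup_{t\to\infty}\beta(t)\le\theta$.

Let $z_k:=\Pr[X(t)\ge k]-\theta^k$ and $\mathcal N:=\sum_{k\ge1}\theta^{-k}z_k^2$. Then $z_0=0$ and, for $k\ge1$,
\[
\dot z_k=\beta(z_{k-1}-z_k)-(z_k-z_{k+1})+(\beta-\theta)\theta^k/\rho .
\]
By~\eqref{eq:mass}, $\sum_kz_k=-(\beta-\theta)/\lambda$. The Cauchy--Schwarz inequality now gives
\[
\tfrac12\dot{\mathcal N}\le(1-\sqrt\theta)\Big(\frac{\beta}{\sqrt\theta}-1\Big)\mathcal N-\frac{(\beta-\theta)^2}{\lambda\rho}.
\]
Since $\limsup\beta<\sqrt\theta$, the quantity $\mathcal N$ decays exponentially. So does $|\beta-\theta|\le\lambda\sqrt{\rho\mathcal N}$.

For the second assertion, let $T=\ln^2n$, and let $X_1,\dots,X_n$ be independent copies of $X$. Couple $X_i$ with $L_i$ through common service clocks and by thinning a common arrival process. Put
\[
\tilde M:=m-\sum_iX_i,\qquad d:=\sum_i|L_i-X_i|+|M-\tilde M| .
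\]
Service rings and matched arrivals do not increase $d$. Unmatched arrivals occur at total rate $\lambda|M-\kappa\beta|$ and increase $d$ by at most $2$. They can increase it only when $M$ lies between $\kappa\beta$ and $\tilde M$, since otherwise they reduce $|M-\tilde M|$. By~\eqref{eq:mass} and independence, $\E|\tilde M(u)-\kappa\beta(u)|\le CT\sqrt n$ for $u\le T$. Therefore
\[
\E d(u)\le2\lambda\int_0^T\E|\tilde M-\kappa\beta|\le CT^2\sqrt n,
\qquad\text{and so}\qquad
\E|M(u)-\kappa\beta(u)|\le CT^2\sqrt n .
\]
By Markov's inequality, w.h.p.\ $|M-\kappa\beta|\le n^{4/5}$ at all points of a grid of mesh $n^{-1/5}$ in $[0,T]$. The hub jumps at rate $O(n)$, so w.h.p.\ both $M$ and $\kappa\beta$ move by $O(n^{4/5})$ between any two adjacent grid points. Dividing by $\kappa$ proves the lemma.
\end{proof}

\end{document}
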